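# CONSISTENT NOISE SUBSPACE PROJECTORS WITH LARGE ARRAYS: EXISTENCE AND MINIMAL OBLIQUITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the number $M$ of antennas and the number $N$ of snapshots grow proportionally, improved MUSIC methods estimate the noise projector by a matrix which is not a projector. We ask whether a true projector can be consistent, and whether it can stay consistent in products where it occurs $n$ times. We consider $K$ deterministic sources in white Gaussian noise of known variance $\sigma^2$, with $M/N\to c\in(0,1)$ and $K/M$ converging to a limit below 1. Consistency is required uniformly over all signal matrices whose nonzero covariance eigenvalues lie in $[\lambda_-,\lambda_+]$, and randomization is allowed. Orthogonal projectors are never consistent. If $\lambda_-\ne\sigma^2\sqrt c$, an oblique projector of the correct rank which is consistent up to $n$ factors exists if and only if $\lambda_->\sigma^2\sqrt c$ or $K/M^{1-1/n}\to\infty$. For $K=o(M)$ and $\lambda_->\sigma^2\sqrt c$, we find its smallest possible norm. Finally, if the usual separation condition holds with a margin of 3 dB, one non-Hermitian eigendecomposition gives a projector which is $\sqrt N$-consistent for all products, whatever $K$.

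***Index Terms*—** DoA, MUSIC, Oblique Projectors, Large Random Matrices

## 1. INTRODUCTION

Subspace methods rely on the orthogonal projector $\Pi$ onto the noise subspace. Its sample version is inconsistent when $M$ and $N$ are comparable. Mestre and Lagunas [2] corrected it for i.i.d. sources, and Vallet, Loubaton and Mestre [1], [3] did so for deterministic sources. Under a separation condition, their matrix $\hat\Pi_{new}=\sum_k\hat\beta_k\hat e_k\hat e_k^H$, which gives a weight to every sample eigenvector, has asymptotically the same quadratic forms as $\Pi$.

This matrix is not idempotent, so it describes no subspace. Nor can it be substituted in expressions containing $\Pi$ several times, such as the weighted MUSIC function $a(\theta)^H\Pi D\Pi a(\theta)$. For fixed $K$, the estimator was simplified in [4], and a correction specific to ESPRIT was found in [5]. To our knowledge, it has not been asked whether one true projector can be consistent in all such expressions. We determine when this is possible, except at one critical signal power.

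Several ingredients come from earlier work. Adding and subtracting simulated noise is known as data fission [6], and is a form of Stefanski's complex noise device [7]. Chen, Cheng and Fan [8] showed that asymmetric noise largely removes spectral bias for matrices of low rank. The stability condition of section 3 is the rectangular analogue of that of Bordenave and Capitaine [9]. Estimating a spectral function through polynomial approximations follows Kong and Valiant [10].

Section 2 defines the problem and states the answer. Section 3 studies a non-Hermitian covariance matrix and its spectral projector. The remaining constructions are given in section 4, and the converse results in section 5. Section 6 gives numerical values and the questions left open.

## 2. THE PROBLEM AND ITS ANSWER

As in [1], we observe the $M\times N$ matrix $Y=AS+V$, which we normalize as
$$\Sigma=Y/\sqrt N=X+W. \tag{1}$$
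Here $X$ is deterministic of rank $K\ge1$, and $W$ has i.i.d. $\mathcal{CN}(0,\sigma^2/N)$ entries. We put $R=XX^H$ and $\hat R=\Sigma\Sigma^H$. The orthogonal projector onto $\ker R$ is $\Pi$, and $P=I-\Pi$. Throughout,
$$M/N\to c\in(0,1),\qquad \kappa_N=K/M\to\kappa\in[0,1).$$

Fix $0<\lambda_-<\lambda_+$. Let $\mathcal X$ be the set of all $X$ of rank $K$ for which the nonzero eigenvalues of $R$ lie in $[\lambda_-,\lambda_+]$. Thus no array structure is imposed, just as none is used by $\hat\Pi_{new}$. The numbers $K,\sigma^2,\lambda_\pm$ are known.

An *estimator* is an $M\times M$ matrix computed from the *data*, by which we mean $\Sigma$ together with independent simulated variables. A *projector estimator* is idempotent of rank $M-K$.

**Definition 1** *A word of length $l$ is a function*
$$\omega(T)=b^HTD_1T\cdots D_{l-1}Td, \tag{2}$$
*where the vectors $b,d$ and the matrices $D_i$ are deterministic, of norm at most 1. An estimator $T$ is consistent of order $n$ if $\omega(T)-\omega(\Pi)\to0$ in probability, uniformly over $X\in\mathcal X$ and over words of length at most $n$.*

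Order 1 is the uniform version of the property studied in [1]. By homogeneity, the bound 1 may be replaced by any constant. By expansion, $T$ is consistent of order $n$ for $\Pi$ if and only if $I-T$ is so for $P$. By conditioning, $X$ and $\omega$ may be random, provided that they are independent of the noise and of the simulated variables, and satisfy the constraints with probability tending to 1.

We write $\|\cdot\|$ for the spectral norm and $\langle B\rangle=M^{-1}\mathrm{Tr}\,B$. The letter $C$ denotes constants independent of $N$, $X$ and $\omega$. The sign $\approx$ means that the difference tends to 0 in norm, in probability, uniformly in $X$ and $\omega$.

**Proposition 1** *No positive semidefinite estimator is consistent of order 1. Hence no orthogonal projector is consistent of order 1, and no Hermitian estimator, including $\hat\Pi_{new}$, is consistent of order 2.*

*Proof:* Suppose that $T\ge0$ is consistent. Let $m=M-K+1$ and $\lambda\in(\lambda_-,\lambda_+)$. Take as first $K-1$ columns of $X$ the first coordinate vectors multiplied by $\sqrt\lambda$. Take as $K$-th column a vector $x\sim\mathcal{CN}(0,\lambda I_m/m)$ carried by the last $m$ coordinates, and set the other columns to zero.

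Gaussian conditioning gives $x=\mu+\tau\xi$, where $\mu$ is a function of $\Sigma$ and $\xi\sim\mathcal{CN}(0,I_m/m)$ is independent of the data. The number $\tau^{-2}=1/\lambda+N/(m\sigma^2)$ is bounded. The vector $x'=\mu-\tau\xi$ has the same joint law with the data as $x$. Since $\Pi x=0$,
$$2\tau^2\xi^HT\xi\le x^HTx+x'^HTx'\to0$$
in probability. But $\xi^HT\xi$ has the law of $\xi'^HT\xi'$, where $\xi'$ is a copy of $\xi$ independent of everything, and $\xi'^HT\xi'\approx\xi'^H\Pi\xi'\approx1$. This is a contradiction. For the last assertion, apply the first to $T^2$. ∎

A consistent projector must therefore be oblique. We shall need the classical functions
$$\phi_0(w)=\frac{(w+\sigma^2)(w+\sigma^2c)}{w},\qquad h(w)=\frac{w^2-\sigma^4c}{w(w+\sigma^2c)}.$$

**Theorem 1** *(i) Let $n\ge1$ and $\lambda_-\ne\sigma^2\sqrt c$. A projector estimator consistent of order $n$ exists if and only if*
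$$\lambda_->\sigma^2\sqrt c\qquad\text{or}\qquad K/M^{1-1/n}\to\infty. \tag{3}$$
*If $\lambda_->\sigma^2\sqrt c$ or $\kappa>0$, one estimator serves for all orders.*

*(ii) Let $\kappa=0$, $\lambda_->\sigma^2\sqrt c$, and*
$$r_*=\frac{2}{h(\lambda_-)}-1=\frac{\lambda_-^2+2c\sigma^2\lambda_-+c\sigma^4}{\lambda_-^2-c\sigma^4}. \tag{4}$$
*Some projector estimator is consistent of every order and satisfies $\|\tilde\Pi\|\le r_*+o_P(1)$ uniformly on $\mathcal X$. Conversely, every projector estimator consistent of order 1 satisfies $\sup_{X\in\mathcal X}\mathbb P(\|\tilde\Pi\|>r)\to1$ for each $r<r_*$.*

For fixed $K$, the inequality $\lambda_->\sigma^2\sqrt c$ is the separation condition of [1] (see [4]). Apart from its boundary case, it is thus necessary as well as sufficient for a consistent projector to exist. Below this threshold, additional sources help: order 1 requires $K\to\infty$, order 2 requires $K\gg M^{1/2}$, and order 3 requires $K\gg M^{2/3}$.

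## 3. THE ASYMPTOTIC BEHAVIOUR OF MATRIX $\tilde R$

Simulate an independent copy $W'$ of $W$, and set
$$\tilde R=(\Sigma+W')(\Sigma-W')^H,\qquad Z=\begin{pmatrix}0&W+W'\\(W-W')^H&0\end{pmatrix}. \tag{5}$$
The entries of the two off-diagonal blocks of $Z$ are i.i.d. $\mathcal{CN}(0,s/N)$, where $s=2\sigma^2$. The matrix $\tilde R=(X+Z_{12})(X^H+Z_{21})$ is holomorphic in these entries, and equals $R$ at $Z=0$. We recall that $\mathbb P(\|Z\|>3\sqrt s)\le Ce^{-N/C}$.

**Lemma 1** *Let $\chi(Z)\in[0,1]$ be invariant under $Z\mapsto e^{i\alpha}Z$. Assume that $\zeta\mapsto F(\zeta Z)$ is holomorphic near the closed unit disc whenever $\chi(Z)>0$, and that $\chi\cdot(F-F(0))$ is $L$-Lipschitz for the Frobenius norm. Then*
$$\mathbb P(|F(Z)-F(0)|>t)\le\mathbb P(\chi<1)+4e^{-Nt^2/(2sL^2)}.$$

*Proof:* The law of $Z$ is invariant under multiplication by $e^{i\alpha}$. Averaging over $\alpha$ and using the mean value property shows that $\chi\cdot(F-F(0))$ has mean zero. Apply Gaussian concentration to its real and imaginary parts. ∎

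In particular, let $F$ be a bilinear form in bounded vectors, or the normalized trace, of a matrix built from $\tilde R$ and bounded deterministic matrices by a fixed number of sums, products and exponentials. Taking for $\chi$ a Lipschitz cutoff of $\|Z\|$ gives, uniformly,
$$F(Z)-F(0)=O_P(N^{-1/2}). \tag{6}$$

To treat a spectral projector, we must locate the eigenvalues of $\tilde R$. Let $\lambda_1\le\dots\le\lambda_M$ be those of $R$, and define
$$u=\frac sN\sum_{k}\frac{\lambda_k}{|\lambda_k-w|^2},\quad v=\frac sN\sum_k\frac1{|\lambda_k-w|^2},\quad \tilde v=|w|^2v+s\Big(1-\frac MN\Big),$$
as well as $\rho(w)=u+\sqrt{v\tilde v}$.

**Assumption 1** *For some fixed $\delta>0$, there is $w_0\in[\delta,\lambda_{M-K+1}-\delta]$ such that $\rho(w_0)\le1-\delta$.*

This is a uniform version of the separation condition of [1] with $\sigma^2$ doubled. Indeed, let $f(w)=N^{-1}\mathrm{Tr}(R-w)^{-1}$, and let
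$$\phi(w)=w(1-sf)^2+s(1-M/N)(1-sf)$$
be the function of [1] at noise level $s$. Separation means that $\phi'>0$ and $1-sf>0$ somewhere on $(0,\lambda_{M-K+1})$ [3]. On this interval, $\phi'=(1-u)^2-v\tilde v$ and $1-sf=1-u+wv$. As $wv\le\sqrt{v\tilde v}$, the two inequalities together amount to $\rho<1$. Assumption 1 is used only in the next theorem.

**Theorem 2** *Let $\tilde\Pi$ be the spectral projector of $\tilde R$ associated with its $M-K$ eigenvalues of smallest modulus. If $X\in\mathcal X$ satisfies Assumption 1, then $\tilde\Pi$ is well defined and $\|\tilde\Pi\|\le C$, with probability at least $1-Ce^{-N/C}$. For every word of length $l$ and $0<t\le1$,*
$$\mathbb P\big(|\omega(\tilde\Pi)-\omega(\Pi)|>t\big)\le C_l\,e^{-Nt^2/C_l}. \tag{7}$$

*Proof:* On the circle $|w|=w_0$ we have $|\lambda_k-w|\ge|\lambda_k-w_0|\ge\delta$, so $\rho(w)\le1-\delta$. For such $w$, put
$$L_0=\begin{pmatrix}-wI&X\\X^H&-I\end{pmatrix},\qquad G=L_0^{-1}=\begin{pmatrix}(R-w)^{-1}&(R-w)^{-1}X\\X^H(R-w)^{-1}&w(X^HX-w)^{-1}\end{pmatrix}.$$
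Then $\|G\|\le C$, and $(\tilde R-w)^{-1}$ is the upper left block of $(L_0+Z)^{-1}$.

*The free model.* Write $Z=\sum_ig_iA_i$, where the $g_i$ are standard complex Gaussians and the $A_i$ are matrix units multiplied by $\sqrt{s/N}$. Replacing the $g_i$ by free circular variables gives
$$Z_{free}=\sum_iA_i\otimes(\ell_i+\ell_i'^{*}),$$
where the $\ell_i,\ell_i'$ are Fock space creation operators, that is, isometries with mutually orthogonal ranges. Let $a=\sum GA_i\otimes\ell_i$ and $a'=\sum GA_i\otimes\ell_i'^*$. Since $a'a=0$,
$$L_0+\zeta Z_{free}=L_0(1+\zeta a')(1+\zeta a). \tag{8}$$
Set
$$\mathcal S(B)=\sum A_iBA_i^H=\sum A_i^HBA_i=\frac sN\,\mathrm{diag}(\mathrm{Tr}B_{22}\,I_M,\ \mathrm{Tr}B_{11}\,I_N).$$
Then $a^*Ba=\mathcal S(G^HBG)$ and $a'Ba'^*=G\mathcal S(B)G^H$. On matrices $B=\mathrm{diag}(xI_M,yI_N)$, both $B\mapsto\mathcal S(G^HBG)$ and $B\mapsto\mathcal S(GBG^H)$ act as
$$(x,y)\mapsto(ux+\tilde vy,\ vx+uy).$$
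This map has spectral radius $\rho(w)$. It is symmetrized by a diagonal matrix of bounded condition number, because $v$ and $\tilde v$ are bounded above and below. Hence $\|a^k\|^2+\|a'^k\|^2\le C(1-\delta)^k$. By Neumann series, (8) has a bounded inverse, uniformly for $|\zeta|\le1$.

*The random model.* We use [11, Theorem 2.1]. Let $H$ be a Hermitian Gaussian matrix of size $p$. Let $\alpha^2=\|\mathbb E(H-\mathbb EH)^2\|$, and let $\beta^2$ be the norm of the covariance matrix of its entries. With probability at least $1-e^{-t^2}$, the spectrum of $H$ lies within distance $C(\sqrt{\alpha\beta}(\log p)^{3/4}+\beta t)$ of that of its free model.

For the Hermitian dilation of $L_0+\zeta Z$, we have $\alpha=O(1)$ and $\beta=O(N^{-1/2})$. Take for $t$ a small multiple of $\sqrt N$, and use a finite net of pairs $(w,\zeta)$ together with $\|Z\|\le3\sqrt s$. For some $\varepsilon>0$, we get
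$$\nu(Z):=\min_{|w|=w_0,\ |\zeta|\le1}s_{\min}(L_0+\zeta Z)\ge3\varepsilon$$
with probability at least $1-Ce^{-N/C}$, where $s_{\min}$ is the smallest singular value.

*Conclusion.* When $\nu(Z)>0$, the projector
$$\frac1{2i\pi}\oint_{|w|=w_0}\big(w-\tilde R(\zeta Z)\big)^{-1}dw$$
is holomorphic near $|\zeta|\le1$, so its rank is constant. It equals $\Pi$ at $\zeta=0$, and therefore $\tilde\Pi$ at $\zeta=1$. On $\{\nu>\varepsilon\}$, it is bounded together with its derivative in $Z$. The function $\nu$ is 1-Lipschitz and phase invariant. Lemma 1, with $\chi$ rising linearly from 0 at $\nu=2\varepsilon$ to 1 at $\nu=3\varepsilon$, gives (7). ∎

## 4. DERIVATION OF CONSISTENT PROJECTORS

We now prove the existence assertions of Theorem 1. In each case we construct an idempotent $\tilde P$ of rank $K$ and take $\tilde\Pi=I-\tilde P$. We recall that $\|\tilde\Pi\|=\|\tilde P\|$.

If $\Omega$ is a uniformly distributed $m\times k$ isometry, concentration on the sphere and a net of the unit sphere of $\mathbb C^k$ give, in every $L^p$ with $p<\infty$,
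$$\Big\|\Omega^HB\Omega-\frac{\mathrm{Tr}B}mI\Big\|=O\big(\|B\|\sqrt{k/m}\big),\qquad\|\Omega^Hb\|=O\big(\|b\|\sqrt{k/m}\big). \tag{9}$$
Applying this to $B^HB$ shows that $B\Omega\approx0$ when $B$ is bounded and both $k$ and $\operatorname{rank}B$ are $o(m)$.

### 4.1. The case $\kappa=0$ and $\lambda_->\sigma^2\sqrt c$

The function $\phi_0$ maps $\{|w|>\sigma^2\sqrt c\}$ conformally onto the complement of the Marchenko–Pastur support. At $z=\phi_0(w)$, the limiting Stieltjes transforms of $WW^H$ and $W^HW$ are respectively
$$-\frac1{w+\sigma^2c}\qquad\text{and}\qquad-\frac1{w+\sigma^2}. \tag{10}$$
Let $\hat U$ contain the eigenvectors of the $K$ largest eigenvalues $\hat\lambda_k$ of $\hat R$, and let $\hat H=\mathrm{diag}\big(h(\phi_0^{-1}(\hat\lambda_k))\big)$. The next lemma is essentially known (see [4] for fixed $K$, and [12] for growing rank). We prove the form that we need.

**Lemma 2** *With probability tending to 1, $\hat H$ is well defined and $(h(\lambda_-)-o_P(1))I\le\hat H\le I$. The matrix $O=P\hat U\hat H^{-1/2}$ satisfies $OO^H\approx P$ and $O^HO\approx I_K$.*

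*Proof:* By unitary invariance, assume $R=\mathrm{diag}(\Lambda,0)$. Split $\Sigma$ into its first $K$ rows $\Sigma_1$ and the remaining noise rows $W_2$. Since $K=o(N)$, we have $\Sigma_1\Sigma_1^H\approx\Lambda+\sigma^2I$.

Let $w$ run over the circle with diameter $[\lambda_--\varepsilon,\lambda_++\varepsilon]$, with $\varepsilon$ small, and let $z=\phi_0(w)$. The matrix $B=(W_2^HW_2-z)^{-1}$ is unitarily invariant and independent of $\Sigma_1$. The Schur complement formula, (9) and (10) give
$$[(\hat R-z)^{-1}]_{11}=-\frac1z(I+\Sigma_1B\Sigma_1^H)^{-1}\approx\frac{w}{w+\sigma^2c}(\Lambda-w)^{-1}.$$
A finite net makes this uniform on the circle. For $g$ holomorphic near the closed disc, the residue theorem yields
$$-\frac1{2i\pi}\oint g(w)\,[(\hat R-z)^{-1}]_{11}\,dz\approx g(\Lambda)h(\Lambda).$$
With $g=1$, we see that the contour encloses at least $K$ eigenvalues. By interlacing, $M-K$ eigenvalues are at most $\|W_2\|^2$, so it encloses exactly the $K$ largest. As $h$ is increasing and $\varepsilon$ is arbitrary, the bounds on $\hat H$ follow.

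With $g=1/h$, we obtain $OO^H\approx P$. The nonzero block of $O$ is square, so $O^HO\approx I_K$ as well. ∎

Draw a uniform $M\times K$ isometry $\Xi$ orthogonal to $\hat U$, and set
$$U_\pm=\hat U\hat H^{-1/2}\pm\Xi(\hat H^{-1}-I)^{1/2},\qquad\tilde P=U_+U_-^H. \tag{11}$$
If $\hat H$ is undefined, use $\hat H=I$. We have $U_-^HU_+=I$, so $\tilde P$ is idempotent of rank $K$. Moreover $U_\pm^HU_\pm=2\hat H^{-1}-I$, so $\|\tilde P\|\le r_*+o_P(1)$.

By (9), $P\Xi\approx0$, whence $PU_\pm\approx O$. The matrices $N_\pm=\Pi U_\pm$ therefore satisfy
$$N_-^HN_+\approx I-O^HO\approx0.$$
The law of $\tilde P$ is unchanged under conjugation by an independent unitary $\Theta$ which is the identity on the range of $P$ and is Haar distributed on the range of $\Pi$. We may thus replace $N_\pm$ by $\Theta N_\pm$.

Apply (9) to a frame spanning the columns of $N_+$ and $N_-$. The matrix $N_-^H\Theta^HD\Theta N_+$ is asymptotically a bounded multiple of $N_-^HN_+$, and so vanishes. The cross terms, which involve $O$, $b$ or $d$, vanish because these have rank at most $K$. Hence
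$$U_-^HDU_+\approx O^HDO,\qquad b^HU_+\approx b^HO,\qquad U_-^Hd\approx O^Hd.$$
Multiplying these relations gives $\omega(\tilde P)\approx\omega(OO^H)\approx\omega(P)$ for words of any fixed length.

### 4.2. The case $\kappa=0$ and $K/M^{1-1/n}\to\infty$

In this case and the next, $\lambda_->0$ is arbitrary. Put
$$q_j(x)=1-(1-x/\lambda_+)^j,\qquad Q=q_j(\tilde R).$$
The matrix $q_j(R)$ has rank $K$, and $\|q_j(R)-P\|\le(1-\lambda_-/\lambda_+)^j$. For fixed $j$, (6) gives $\omega(Q)\approx\omega(q_j(R))$. It remains to turn $Q$ into a projector without changing its words.

By Newton's identities, there are complex numbers $z_1,\dots,z_n$ whose first $n$ power sums are $1,0,\dots,0$. Let $K'=\lfloor K/n\rfloor$. Let $J$ be the $K\times K$ diagonal matrix containing each $Mz_i/K'$ exactly $K'$ times, completed by zeros. Draw a uniform $M\times K$ isometry $\Omega$, and set $E=\Omega\Omega^H$ and $\mathcal J=\Omega J\Omega^H$. Then
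$$\|J\|\le C/\kappa_N,\qquad\langle\mathcal J\rangle=1,\qquad\langle\mathcal J^p\rangle=0\quad(2\le p\le n). \tag{12}$$
Define
$$\tilde P=E+\mathcal JQ(I-E). \tag{13}$$
Since $E\mathcal J=\mathcal J$, this is an idempotent with the same range as $E$.

**Lemma 3** *For fixed $j$, $\omega(\tilde P)\approx\omega(Q)$ for words of length $l\le n$ whose matrices $D_i$ have zero trace.*

*Proof:* Consider the products of at most $2n$ matrices among $Q,D_1,\dots,D_{l-1}$ which contain $Q$. At $Z=0$, their normalized traces are $O(\kappa_N)$. Since $K\to\infty$, (6) shows that, with probability tending to 1, all these traces have modulus at most $\sqrt{\kappa_N}$, and $\|Q\|\le C$. We condition on such a $Q$.

*The mean.* Expand each $\tilde P$ into the two terms of (13). This gives products $a_1B_1\cdots B_{r-1}a_r$, with $a_i\in\{E,\mathcal J,I-E\}$ and $B_i\in\{Q,D_1,\dots,D_{l-1}\}$. The $a_i$ are deterministic matrices conjugated by one Haar unitary. The Weingarten expansion [13] gives
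$$\mathbb E[a_1B_1\cdots B_{r-1}a_r]=\sum_\pi k_\pi B_\pi+O(M^{-2}).$$
The sum is over the noncrossing partitions of $\{1,\dots,r\}$, and $k_\pi$ is the product over the blocks of the free cumulants of the $a_i$. To define $B_\pi$, join consecutive elements of each block by an arc. Each arc contributes the normalized trace of the product of the $B_i$ lying directly under it. These scalars multiply the product of the $B_i$ lying under no arc.

The exact expansion involves the $a_i$ only through normalized traces of products with distinct indices, and not through their norms. These traces are bounded by (12). Hence so are the $k_\pi$ and the constant in the remainder.

Suppose that $\pi$ has an arc, and choose a shortest one, $(i,i')$. The indices strictly between $i$ and $i'$ are singletons, and the arc contributes $\langle B_i\cdots B_{i'-1}\rangle$. There are three possibilities.

- The product contains $Q$. Its trace has modulus at most $\sqrt{\kappa_N}$.
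- The product is a single $D_p$. Its trace is zero.
- The product has several factors and no $Q$. Then $a_{i+1}$ lies between two matrices $D_p$, so it equals $E$, and its singleton contributes $\kappa_N$.

Only the partition into singletons survives. It replaces $E,\mathcal J,I-E$ by $\kappa_N,1,1-\kappa_N$. Thus $\mathbb E\,\omega(\tilde P)=\omega(Q)+O(\sqrt{\kappa_N})$.

*The variance.* Write $\tilde P=\Omega\Psi$, with $\Psi=\Omega^H+J\Omega^HQ(I-E)$. Then
$$\omega(\tilde P)=(b^H\Omega)(\Psi D_1\Omega)\cdots(\Psi D_{l-1}\Omega)(\Psi d),$$
where
$$\Psi D\Omega=\Omega^HD\Omega+J\big[\Omega^HQD\Omega-(\Omega^HQ\Omega)(\Omega^HD\Omega)\big],$$
and similarly for $\Psi d$. By (9), the first factor is $O(\kappa_N^{1/2})$ in every $L^p$, and it is 1-Lipschitz in $\Omega$. Each of the other $l$ factors is $O(\kappa_N^{-1/2})$ in every $L^p$, and is $C/\kappa_N$-Lipschitz.

By the product rule and Hölder's inequality, the gradient of $\omega(\tilde P)$ is $O(\kappa_N^{-l/2})$ in $L^2$. The unitary group satisfies a Poincaré inequality with constant $C/M$ [14]. Therefore
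$$\mathrm{Var}\,\omega(\tilde P)\le\frac{C}{M\kappa_N^{\,l}}\le C\,\frac{M^{n-1}}{K^n}\to0.\qquad∎$$

For a general word, write $D_i=\langle D_i\rangle I+(D_i-\langle D_i\rangle I)$. Both $\tilde P$ and $P$ are idempotent, so a factor $I$ merely shortens the word. Thus, for fixed $j$,
$$|\omega(\tilde P)-\omega(P)|\le C_n(1-\lambda_-/\lambda_+)^j+o_P(1)$$
uniformly, with $C_n$ independent of $j$. Letting $j\to\infty$ slowly enough with $N$ gives consistency of order $n$.

### 4.3. The case $\kappa>0$

We keep $Q$ and $E$, and approximate the direct rotation [15] which carries $E$ to $P$. Let $\psi_k$ be the Taylor polynomial of degree $k$ of $\arcsin(\sqrt x)/\sqrt{x(1-x)}$, a function holomorphic in the unit disc. Put
$$\mathcal A(T)=(TE-ET)\,\psi_k\big((T-E)^2\big),\qquad\Phi_k(T)=e^{\mathcal A(T)}Ee^{-\mathcal A(T)}.$$
The matrix $\tilde P=\Phi_k(Q)$ is idempotent of rank $K$. Applying (6) conditionally on $E$ gives $\omega(\tilde P)\approx\omega(\Phi_k(q_j(R)))$. For fixed $k$, moreover, $\Phi_k(q_j(R))\to\Phi_k(P)$ uniformly in norm as $j\to\infty$.

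It remains to compare $\Phi_k(P)$ with $P$. Almost surely, $\mathbb C^M$ splits orthogonally into a subspace where $P=E$, and planes where $P$ and $E$ project onto lines at an angle $\vartheta_i\in(0,\pi/2)$. On such a plane, $e^{\mathcal A(P)}$ rotates the line of $E$ towards that of $P$ by
$$\vartheta_{i,k}=\sin\vartheta_i\cos\vartheta_i\,\psi_k(\sin^2\vartheta_i).$$
This tends to $\vartheta_i$, uniformly on compact subsets of $[0,\pi/2)$.

Let $\Delta=\Phi_k(P)-P$. The positive matrix $\mathbb E\Delta^2$ commutes with every unitary commuting with $P$. It is therefore scalar on the ranges of $P$ and $\Pi$, and
$$\|\mathbb E\Delta^2\|\le\frac{2\,\mathbb E\sum_i\sin^2(\vartheta_i-\vartheta_{i,k})}{\min(K,M-K)}. \tag{14}$$

The $\cos\vartheta_i$ are singular values of $G_1(G_0^HG_0)^{-1/2}$, where $G_0$ is $M\times K$ with i.i.d. $\mathcal{CN}(0,1/M)$ entries and $G_1$ is its upper square block. Now $\|G_0\|\le3$ with probability tending to 1, and the quarter-circle law of $G_1$ has no atom at 0. The proportion of angles near $\pi/2$ is thus arbitrarily small. Hence (14) tends to 0 as $N\to\infty$ and then $k\to\infty$.

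Since $\|\Phi_k(P)\|=1$, telescoping bounds $|\omega(\Phi_k(P))-\omega(P)|$ by a sum of $l$ terms $\|\Delta y\|$, with $y$ deterministic and $\|y\|\le1$. These terms are controlled by (14).

For each integer $p$, we can therefore choose $k$, and then $j$, so that for large $N$ every word of length at most $p$ has error below $1/p$ with probability at least $1-1/p$. Letting $p$ grow slowly gives consistency of every order.

## 5. THE CONVERSE RESULTS

Both converses concern the case $\kappa=0$. Fix $\lambda\in(\lambda_-,\lambda_+)$, and draw the block diagonal matrix
$$X=\sqrt\lambda\,\mathrm{diag}(I_{K-1},\,xg^H).$$
Here $x$ is uniform on the unit sphere of $\mathbb C^{M-K+1}$, and $g\sim\mathcal{CN}(0,I_{N-K+1}/N)$ is independent of $x$. Then $X\in\mathcal X$ with probability tending to 1. We regard $x$ as a vector of $\mathbb C^M$. Consistency of order 1 implies
$$x^H\tilde Px\to1\quad\text{in probability}. \tag{15}$$
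Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma=\mathbb E[xx^H\mid\text{data}]$.

**Lemma 4** *If $\lambda<\sigma^2\sqrt c$, then $\gamma_1\le C/M$ with probability tending to 1. If $\lambda>\sigma^2\sqrt c$, then $\gamma_1+\dots+\gamma_K\le h(\lambda)+o_P(1)$.*

*Proof:* Let $\Sigma_0$ be the lower right block of $\Sigma$, and let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $\Sigma_0\Sigma_0^H$. This is a sample covariance matrix with one spike. Its eigenvalue distribution tends to the Marchenko–Pastur law, and $t_1\to\phi_0(\max(\lambda,\sigma^2\sqrt c))$ [16].

The posterior density of $x$ is proportional to
$$\exp(N\beta\,x^H\Sigma_0\Sigma_0^Hx),\qquad\beta=\frac{\lambda}{\sigma^2(\lambda+\sigma^2)}.$$
In the sample eigenbasis, $\Gamma$ is thus diagonal, and the variables $p_i=|x_i|^2$ have density proportional to $\exp(N\beta\sum t_ip_i)$ on the simplex. Integrating $(\partial_i-\partial_k)(p_ip_k\,e^{N\beta\sum t_rp_r})$ over the simplex gives, for posterior expectations,
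$$\mathbb Ep_i-\mathbb Ep_k=N\beta(t_i-t_k)\,\mathbb E[p_ip_k].$$
In particular, $\gamma_i=\mathbb Ep_i$.

The $p_i$ are independent exponential variables conditioned on their sum. Independent variables with log-concave densities are negatively associated given their sum [17], so $\mathbb E[p_1p_i]\le\gamma_1\gamma_i$ for $i\neq1$. It follows that
$$1/\gamma_i\le1/\gamma_1+N\beta(t_1-t_i).$$
Fix $w>\max(\lambda,\sigma^2\sqrt c)$ and $z=\phi_0(w)$. With probability tending to 1, one of the following holds:
$$\gamma_1\le\frac1{N\beta(z-t_1)}\le\frac CM,\qquad\text{or}\qquad\gamma_i\ge\frac1{N\beta(z-t_i)}\ \text{ for all }i. \tag{16}$$
By (10) and $K=o(N)$,
$$\sum_{i>K}\frac1{N\beta(z-t_i)}\to\frac{c\sigma^2(\lambda+\sigma^2)}{\lambda(w+\sigma^2c)}. \tag{17}$$

If $\lambda<\sigma^2\sqrt c$, choose $w\in(\sigma^2\sqrt c,\ \sigma^4c/\lambda)$. The limit (17) then exceeds $1=\sum\gamma_i$, which excludes the second alternative.

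If $\lambda>\sigma^2\sqrt c$, the limit (17) tends to $1-h(\lambda)$ as $w\downarrow\lambda$. This gives the claim in the second alternative. In the first, $\sum_{i\le K}\gamma_i\le CK/M\to0$. ∎

*Necessity of (3).* Suppose that $\lambda_-<\sigma^2\sqrt c$, that $K\le CM^{1-1/n}$ along a subsequence, and that $\tilde P$ has rank $K$ and is consistent of order $n$. We work along this subsequence and choose $\lambda<\sigma^2\sqrt c$. The singular value decomposition of $\tilde P$ and the Cauchy–Schwarz inequality give
$$\mathbb E\big[\,|x^H\tilde Px|\ \big|\ \text{data}\big]\le\gamma_1\sqrt K\,\|\tilde P\|_F.$$
By (15), Lemma 4 and the conditional Markov inequality, with probability tending to 1,
$$\|\tilde P\|_F^2\ge\frac{M^2}{CK}. \tag{18}$$

Now draw $b,d,D_1,\dots,D_{n-1}$ independently of everything, with i.i.d. $\mathcal{CN}(0,1/M)$ entries. Their norms are at most 3 with probability tending to 1. Also $\omega(P)\to0$, because $b$ is independent of the rest of the word.

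For a fixed matrix $T$ and $y\sim\mathcal{CN}(0,I/M)$, the Paley–Zygmund inequality gives $\|Ty\|^2\ge\|T\|_F^2/(2M)$ with probability at least $1/8$. Each $D_i$ sends a vector independent of it to its norm times a fresh copy of $y$. Reading the word from right to left, we obtain
$$|\omega(\tilde P)|^2\ge\frac1{2M}\Big(\frac{\|\tilde P\|_F^2}{2M}\Big)^n\ge\frac{M^{n-1}}{CK^n}$$
with probability at least $8^{-n-1}-o(1)$. The right-hand side is bounded away from 0, which contradicts consistency.

*Optimality of (4).* Let $r<r_*$, and choose $\lambda$ so close to $\lambda_-$ that $(1+r)h(\lambda)/2<1$.

An idempotent is unitarily equivalent to a direct sum of blocks $0$, $1$ and $\left(\begin{smallmatrix}1&t\\0&0\end{smallmatrix}\right)$ with $t>0$. The last block has norm $\sqrt{1+t^2}$, and its Hermitian part has eigenvalues $(1\pm\sqrt{1+t^2})/2$. Hence, on the event $\|\tilde P\|\le r$,
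$$\tfrac12(\tilde P+\tilde P^H)\le\tfrac12(1+r)F,$$
where $F$ is an orthogonal projector of rank $K$ determined by the data. By Ky Fan's inequality and Lemma 4,
$$\mathbb E[x^HFx\mid\text{data}]=\mathrm{Tr}(F\Gamma)\le h(\lambda)+o_P(1).$$
Take $\varepsilon$ small. On the event $\|\tilde P\|\le r$, apart from a set of vanishing probability, Markov's inequality bounds the conditional probability of $\mathrm{Re}\,x^H\tilde Px>1-\varepsilon$ by a constant smaller than 1.

In view of (15), $\mathbb P(\|\tilde P\|\le r)\to0$ under the prior. Hence $\sup_{X\in\mathcal X}\mathbb P(\|\tilde\Pi\|>r)\to1$. This completes the proof of Theorem 1. ∎

## 6. NUMERICAL VALUES AND OPEN QUESTIONS

The norm of a projector is the inverse sine of the smallest angle between its range and its kernel. Formula (4) therefore tells how far from orthogonal the estimated signal and noise subspaces must be. The table evaluates this asymptotic formula for $c=1/2$, the ratio used in [1].

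| $\lambda_-/\sigma^2$ | smallest norm $r_*$ | largest attainable angle |
|---|---|---|
| 1 | 5 | 11.5° |
| 2 | 1.86 | 32.6° |
| 10 | 1.11 | 64.2° |

The projectors of Theorem 2 and of (11) each require one eigendecomposition. The constructions of sections 4.2 and 4.3 establish existence, and we claim no rate for them. The converse results concern the unstructured class $\mathcal X$, and do not apply to methods that fit a known array manifold.

Two questions remain open. The first is the critical case $\lambda_-=\sigma^2\sqrt c$ with $K=O(M^{1-1/n})$. The second is whether, for $\kappa>0$, a projector of bounded norm can be consistent of every order under the separation condition of [1], without the 3 dB margin of Theorem 2. For $\kappa=0$, (11) shows that no margin is needed.

## 7. REFERENCES

[1] P. Vallet, P. Loubaton, X. Mestre, "Improved subspace DoA estimation methods with large arrays: the deterministic signals case", *Proc. ICASSP*, 2009.

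[2] X. Mestre, M.A. Lagunas, "Modified subspace algorithms for DoA estimation with large arrays", *IEEE Trans. Signal Processing*, vol. 56, 2008.

[3] P. Vallet, P. Loubaton, X. Mestre, "Improved subspace estimation for multivariate observations of high dimension: the deterministic signals case", *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[4] W. Hachem, P. Loubaton, X. Mestre, J. Najim, P. Vallet, "A subspace estimator for fixed rank perturbations of large random matrices", *J. Multivariate Anal.*, vol. 114, 2013.

[5] Z. Wang, W. Yang, X. Mai, Z. Ling, Z. Liao, R.C. Qiu, "A large-dimensional analysis of ESPRIT DoA estimation: inconsistency and a correction via RMT", arXiv:2501.02746.

[6] J. Leiner, B. Duan, L. Wasserman, A. Ramdas, "Data fission: splitting a single data point", arXiv:2112.11079.

[7] L.A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models", *Comm. Statist. Theory Methods*, vol. 18, 1989.

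[8] Y. Chen, C. Cheng, J. Fan, "Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices", *Ann. Statist.*, vol. 49, 2021.

[9] C. Bordenave, M. Capitaine, "Outlier eigenvalues for deformed i.i.d. random matrices", *Comm. Pure Appl. Math.*, vol. 69, 2016.

[10] W. Kong, G. Valiant, "Estimating learnability in the sublinear data regime", *Proc. NeurIPS*, 2018.

[11] A.S. Bandeira, M.T. Boedihardjo, R. van Handel, "Matrix concentration inequalities and free probability", *Invent. Math.*, vol. 234, 2023.

[12] Y. Shmalo, "Mesoscopic rectangular spikes under subspace local laws: outlier values and singular subspaces", arXiv:2608.19594.

[13] B. Collins, P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group", *Comm. Math. Phys.*, vol. 264, 2006.

[14] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

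[15] C. Davis, W.M. Kahan, "The rotation of eigenvectors by a perturbation. III", *SIAM J. Numer. Anal.*, vol. 7, 1970.

[16] J. Baik, J.W. Silverstein, "Eigenvalues of large sample covariance matrices of spiked population models", *J. Multivariate Anal.*, vol. 97, 2006.

[17] K. Joag-Dev, F. Proschan, "Negative association of random variables with applications", *Ann. Statist.*, vol. 11, 1983.
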